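\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\xf}{x_{\rm f}}

\begin{document}

\title{Limits of Dual Robustness: Tabular Dually Robust\\ Actor-Critic at Fixed Temperature Need Not Converge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
Li et al.\ unify safe and robust reinforcement learning through dual policy iteration, which imposes a hard safety constraint and comes with a convergence theorem. Their practical algorithm, dually robust actor-critic (DRAC), replaces the constraint by a capped Lagrange multiplier. We show that convergence does not survive this replacement, even in the tabular setting with an exact safety critic and a fixed temperature. First, we give one game with five states, two controls and two disturbances on which DRAC fails for every sufficiently large cap. Under uniform sampling, and for every choice of constant learning rates shared across states, the policies generated by its gradient flow have no limit from almost every initialization. Adjusting the rewards gives the same conclusion for any positive cap. Second, we determine up to an absolute constant how accurately any efficient algorithm can solve the equilibrium equations of DRAC. Fix the discount factor $\gamma$, the temperature $\alpha$, and a bound $\alpha B$ on the range of the safety penalty over the controls at a state. A Bellman residual of $3\alpha\min\{B,\gamma B^2\}$ is attainable in polynomial time, while a sufficiently small constant fraction of it is PPAD-hard. Both failures occur for $B\le1$, where removing either the adversary or the safety term leaves a contraction. Adding the safety term to the critic target restores contraction for every cap.
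\end{abstract}}

\maketitle

\section{Introduction}

\IEEEPARstart{R}{einforcement} learning (RL) controllers for physical systems have to respect state constraints and tolerate disturbances. Each requirement has its own theory. Algorithms that address both are usually justified in two steps: an exact iteration is shown to converge, and it is then softened into an actor-critic that can be trained by gradient descent. This paper asks how much of the guarantee survives the second step.

In safe RL, Fisac et al.\ turn Hamilton-Jacobi reachability into a contraction by discounting the safety value \cite{fisac}. Yu et al.\ use this value as a statewise constraint, enforced by a multiplier network \cite{yu}. Robust RL rests on Shapley's theory of discounted zero-sum games \cite{shapley}, and Pinto et al.\ implement it by training an adversary alongside the controller \cite{pinto}. Li et al.\ combine the two lines of work \cite{li}. Their dual policy iteration computes the robust invariant set and solves a zero-sum game over the controls that preserve it. Their deep algorithm, dually robust actor-critic (DRAC), extends soft actor-critic \cite{sac} with two adversaries and a capped statewise multiplier. They motivate it by the dominance of the safety term at large multipliers and support it by experiments. They do not claim that it converges.

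Several negative results are related to ours. Asadi and Littman show that the Boltzmann backup, which averages action values under a softmax policy, can have several fixed points and can destabilize learning \cite{asadi}. The actor and the critic also evaluate different quantities in time-inconsistent control, where equilibria are studied through entropy regularization \cite{bayraktar,cao} and critic-actor methods \cite{eshwar}. These works have no adversary. Daskalakis et al.\ \cite{dgz} and Jin et al.\ \cite{jms} prove that stationary equilibria of general-sum stochastic games are PPAD-hard. Kitamura et al.\ prove NP-hardness for robust Markov decision processes with constraints on cumulative costs \cite{kitamura}.

However, these results do not settle the behavior of DRAC. Its underlying game is zero-sum, its constraints are statewise, and the constrained game can be solved by a contraction. One might therefore expect a large cap and well separated learning rates to give convergence. We show that they do not. The reason is that an adversary who moves simultaneously can pin the task policy to the point where the adversary is indifferent. This point can be arbitrarily sensitive to the values of successor states. The sensitivity cancels in an ordinary zero-sum backup. In DRAC it is multiplied by the safety term, which the actor includes and the critic omits.

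All results concern tabular DRAC with an exact safety critic and a fixed temperature. Our contributions are as follows.
\begin{itemize}
\item We construct a five-state game on which, for every sufficiently large cap, DRAC has a unique equilibrium value and task policy. With uniform sampling, the equilibrium is unstable for all constant learning rates shared across states, and almost no trajectory of the gradient flow converges (Theorem~\ref{thm:flow}). A variant covers every positive cap.
\item We identify the smallest Bellman residual that can be reached in polynomial time, up to an absolute constant, unless all of PPAD can be solved in polynomial time (Theorem~\ref{thm:hard}). The lower bound uses two controls, three disturbances and one unsafe state.
\item We locate the cause. Under a weak penalty, the safety term alone and the adversary alone both preserve contraction (Proposition~\ref{prop:alone}). So does their combination, for any cap, once the critic includes the safety term (Proposition~\ref{prop:repair}).
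\end{itemize}

\section{Background}

\subsection{Constrained Zero-sum Markov Games}

A game $(\mathcal X,\mathcal U,\mathcal A,f,r,h,\gamma)$ has finite sets of states, controls and disturbances, deterministic dynamics $x'=f(x,u,a)$, a reward $r(x,u,a)$, a constraint $h(x)\ge0$, and a discount factor $\gamma\in(0,1)$. For $\gamma_h\in(0,1)$, the safety value is the unique solution \cite{li} of
\[
Q_h(x,u,a)=(1-\gamma_h)h(x)+\gamma_h\min\Big\{h(x),\ \max_{u'}\min_{a'}Q_h(x',u',a')\Big\}.
\]
The robust invariant set is represented by $S=\{x:\max_u\min_aQ_h(x,u,a)\ge0\}$. In the task game the players move simultaneously, as they do in the policy improvement step of \cite{li} and in the losses of DRAC.

\subsection{Dually Robust Actor-Critic}

We give DRAC the exact $Q_h$ and fix its safety adversary $\mu_h$. Write $g(x,u)=Q_h(x,u,\mu_h(x))$. In our constructions $Q_h$ does not depend on $a$, so the choice of $\mu_h$ is immaterial.

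Let $\alpha>0$ be the temperature and $\Lambda>0$ the cap, called $\lambda_{max}$ in \cite{li}. The multiplier ranges over $I_x=[0,\Lambda]$ for $x\in S$. Outside $S$ it is trained to equal the cap, and we set $I_x=\{\Lambda\}$. Given a critic $Q$ and distributions $\pi$ on $\mathcal U$ and $\mu$ on $\mathcal A$, define
\begin{align*}
C_x(\pi,\mu;Q)&=\sum_{u,a}\pi(u)\mu(a)Q(x,u,a)+\alpha H(\pi),\\
L_x(\pi,\mu,\lambda;Q)&=C_x(\pi,\mu;Q)+\lambda\sum_u\pi(u)g(x,u),
\end{align*}
where $H$ is the entropy with natural logarithms. The task policy maximizes $L_x$. The performance adversary and the multiplier minimize it. The critic regresses on $r+\gamma C_{x'}$, which contains no safety term. DRAC chooses between two critics uniformly at random, and $Q$ denotes their average.

\section{Non-convergence of Dually Robust Actor-Critic}

\subsection{Problem Formulation}

For $V\in\mathbb R^{\mathcal X}$ let $Q_V(x,u,a)=r(x,u,a)+\gamma V(f(x,u,a))$.

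\begin{definition}[equilibrium]\label{def:eq}
A tuple $(V,\pi,\mu,\lambda)$ is an equilibrium if, at every state $x$, the pair $(\pi_x,(\mu_x,\lambda_x))$ is a saddle point of $L_x(\cdot\,;Q_V)$ with the multiplier restricted to $I_x$, and $V(x)=C_x(\pi_x,\mu_x;Q_V)$.
\end{definition}

Thus each component minimizes its own loss, given the others.

\begin{definition}[DRAC operator and safety strength]
Let
\[
W_x(\pi)=\min_\mu C_x(\pi,\mu;Q_V),\qquad
P_x(\pi)=\min_{\lambda\in I_x}\lambda\sum_u\pi(u)g(x,u).
\]
The strictly concave function $J_x=W_x+P_x$ has a unique maximizer $\pi_x^V$. Define
\[
(TV)(x)=W_x(\pi^V_x),\qquad (T_0V)(x)=\max_\pi W_x(\pi).
\]
The residual of $V$ is $\|TV-V\|_\infty$. The safety strength is
\[
B=\frac{\Lambda}{\alpha}\max_{x,u,u'}|g(x,u)-g(x,u')|.
\]
\end{definition}

\begin{proposition}\label{prop:basic}
\hfill
\begin{enumerate}
\item The equilibrium values are exactly the fixed points of $T$, with task policy $\pi^V$. At least one exists.
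\item If the entries of $Q_V(x,\cdot,\cdot)$ change by at most $\delta$, then $(TV)(x)$ changes by at most $\delta+B\sqrt{\alpha\delta/2}$.
\item $0\le T_0V-TV\le\alpha\min\{B,B^2/8\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Since $J_x-\alpha H$ is concave, first-order optimality and Pinsker's inequality give the first inequality below. The definition of $B$ gives the second:
\begin{equation}\label{eq:strong}
J_x(\pi_x^V)-J_x(\pi)\ge\frac\alpha2\|\pi-\pi_x^V\|_1^2,\qquad
|P_x(\pi)-P_x(\pi')|\le\frac{\alpha B}2\|\pi-\pi'\|_1 .
\end{equation}
For 2), add the first inequality for the original and the perturbed problem. The two maximizers are then at distance at most $\sqrt{2\delta/\alpha}$. Now use $(TV)(x)=\max J_x-P_x(\pi_x^V)$.

For 3), let $\rho\le2$ be the distance between the maximizers of $W_x$ and $J_x$. By \eqref{eq:strong}, $0\le (T_0V-TV)(x)\le\alpha(B\rho-\rho^2)/2$.

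For 1), the minimax theorem shows that $\pi_x$ belongs to a saddle point exactly when it maximizes $J_x$. At a saddle point, $C_x=W_x(\pi_x)$. Finally, $T$ is continuous by 2) and preserves the cube
\[
\mathcal C=\{V:\|V\|_\infty\le(\|r\|_\infty+\alpha\log|\mathcal U|)/(1-\gamma)\},
\]
so Brouwer's theorem applies.
\end{proof}

The next proposition records what happens when one of the two ingredients is absent.

\begin{proposition}\label{prop:alone}
The operator $T_0$, which has no safety term, is a $\gamma$-contraction. If $|\mathcal A|=1$ and $B\le1$, then $T$ is a $\gamma$-contraction. For each fixed game with $|\mathcal A|=1$, the operator $T$ is also a contraction on $\mathcal C$ for all sufficiently large $\Lambda$.
\end{proposition}

\begin{proof}
The first claim holds because maxima and minima are nonexpansive. Let $|\mathcal A|=1$, fix $x$, and put $b=\Lambda g(x,\cdot)/\alpha$. Let $F_1(Q)=\pi\cdot Q+\alpha H(\pi)$ with $\pi(u)\propto\exp(Q(u)/\alpha+b(u))$. Differentiation gives
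\[
\partial F_1/\partial Q(u)=\pi(u)\,(1-b(u)+\pi\cdot b).
\]
If $B\le1$, these derivatives are nonnegative and sum to one. In general their absolute values sum to at most $1+2\sum_u\pi(u)(\max b-b(u))$. This tends to one as $\Lambda\to\infty$, uniformly for bounded $Q$.

For $x\notin S$ the backup is $F_1$. For $x\in S$ it is $F_1$ when $\pi_x^V\cdot b<0$. Otherwise it is the nonexpansive function $F_2(Q)=\max_{\pi\cdot b\ge0}\{\pi\cdot Q+\alpha H(\pi)\}$. The backup is continuous, so a segment whose endpoints use different functions contains a point where it agrees with both. Its Lipschitz constant is therefore at most the larger of the two.
\end{proof}

We now specify the learning dynamics for $\mathcal U=\mathcal A=\{0,1\}$. Let $\sigma(z)=1/(1+\exp(-z))$ and $\theta=\sigma^{-1}$. Write $q_x=\pi_x(1)$ and $m_x=\mu_x(1)$. Parameterize $q_x$, $m_x$ and, for $x\in S$, $\lambda_x/\Lambda$ as sigmoids of free parameters. With uniform sampling and a target critic $\hat Q$, the gradient flow of DRAC is
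\begin{equation}\label{eq:flow}
\begin{aligned}
\dot Q(x,u,a)&=\eta_Q\big[r(x,u,a)+\gamma C_{x'}(q_{x'},m_{x'};\hat Q)-Q(x,u,a)\big],\\
\dot{\hat Q}&=\tau(Q-\hat Q),\\
\dot q_x&=\eta_\pi\, q_x^2(1-q_x)^2\,\partial_qL_x,\\
\dot m_x&=-\eta_\mu\, m_x^2(1-m_x)^2\,\partial_mL_x,\\
\dot\lambda_x&=-\eta_\lambda\,\lambda_x^2(1-\lambda_x/\Lambda)^2\,\partial_\lambda L_x .
\end{aligned}
\end{equation}
Here $L_x$ is evaluated with $Q$, and the five learning rates are arbitrary positive constants. Each equilibrium gives a rest point with $Q=\hat Q=Q_V$. We call a rest point \emph{unstable} if its Jacobian has an eigenvalue with positive real part.

\subsection{Ring Games}

\begin{definition}[ring games]
For odd $n\ge3$, $s>0$ and $c\in[0,1/2)$, the game $\mathcal M_n(s,c)$ has states $x_0,x_1,\dots,x_n,\xf$ and $\mathcal U=\mathcal A=\{0,1\}$.
\begin{enumerate}
\item The state $\xf$ is absorbing and has $h=-1$. All other states have $h=0$.
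\item Control $1$ always leads to $\xf$. Control $0$ keeps $x_0$ in place. From a ring state $x_j$, $1\le j\le n$, it leads to $x_0$ if $a=0$ and to $x_{j+1}$ if $a=1$, where $x_{n+1}=x_1$.
\item The reward is $s(u-c)(a-\frac14)$ at ring states and zero elsewhere.
\end{enumerate}
\end{definition}

Direct substitution gives $Q_h(\xf,u,a)=-1$ and $Q_h(x_j,u,a)=-\gamma_hu$ for $0\le j\le n$. Hence $S=\mathcal X\setminus\{\xf\}$, $B=\gamma_h\Lambda/\alpha$, and $P_x(q)=-\alpha Bq$ on $S$.

\begin{theorem}[non-convergence for all learning rates]\label{thm:flow}
Let $\gamma,\gamma_h\in(0,1)$ and $\alpha>0$. Consider either
\begin{enumerate}
\item[(a)] the five-state game $\mathcal M_3(1,0)$, with any cap satisfying $\gamma\gamma_h\Lambda\ge50+16\alpha/(1-\gamma)$; or
\item[(b)] any cap $\Lambda>0$, and the game $\mathcal M_3(s,c)$ for suitable $s,c$ depending only on $\gamma,\gamma_h,\alpha,\Lambda$.
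\end{enumerate}
The equilibrium is unique apart from the irrelevant disturbances at $x_0$ and $\xf$. For every positive $\eta_Q,\tau,\eta_\pi,\eta_\mu,\eta_\lambda$, it is an unstable rest point of \eqref{eq:flow}. Moreover, the pair of policies $(\pi,\mu)$ converges only from a set of initial conditions of Lebesgue measure zero.
\end{theorem}

We compute the equilibrium here and prove instability in the next subsection. Dividing rewards, values and multipliers by $\alpha$ only rescales the learning rates, so we take $\alpha=1$. In case (a), this replaces $s=1$ by the reciprocal of the original temperature.

At any fixed point, $V(\xf)=\log2/(1-\gamma)$. Put $d=V(\xf)-V(x_0)$ and let $q_0$ be the probability of control $1$ at $x_0$. The equilibrium conditions there are
\begin{equation}\label{eq:ref}
d=\frac{\log2-H(q_0)}{1-\gamma+\gamma q_0},\qquad \theta(q_0)=\gamma d-B.
\end{equation}
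They imply
\begin{equation}\label{eq:Bq}
0<Bq_0\le\log2-H(q_0)-q_0\theta(q_0)=\log(2(1-q_0))<\log2 .
\end{equation}
In particular $q_0<1/2$. On $(0,1/2]$ the expression for $d$ is bounded and decreases to zero, while $\theta$ increases from $-\infty$ to zero. So \eqref{eq:ref} has exactly one solution, which does not depend on $s$ or $c$.

Define
\[
q_-=\sigma(\theta(q_0)-s/4),\qquad q_+=\sigma(\theta(q_0)+3s/4).
\]
The rest of the argument uses only the conditions
\begin{equation}\label{eq:cond}
q_+\le\tfrac12,\qquad \gamma B\ge50s,\qquad
\text{and either } c=q_0 \text{ or } (c=0 \text{ and } \gamma B\ge16).
\end{equation}
In case (a) they follow from $\gamma B\ge50s+16/(1-\gamma)$ and $\theta(q_0)\le\log2/(1-\gamma)-B$. In case (b) we take $c=q_0$ and $s$ sufficiently small.

\begin{proposition}\label{prop:unique}
Under \eqref{eq:cond}, the operator $T$ of $\mathcal M_n(s,c)$ has exactly one fixed point. All ring states have the same probability $\bar q\in(q_-,q_0]$ of control $1$, the same probability $\bar m\in(0,1/4]$ of disturbance $1$, and multiplier $\Lambda$.
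\end{proposition}

\begin{proof}
Fix the values of $x_0$ and $\xf$ as above, and let $y=V(x_{j+1})-V(x_0)$. Then
\[
W_{x_j}(q)-V(x_0)=\psi(q)+\min\{0,\ell_y(q)\},
\]
where
\begin{align*}
\psi(q)&=H(q)-H(q_0)+\gamma d(q-q_0)-\tfrac s4(q-c),\\
\ell_y(q)&=s(q-c)+\gamma(1-q)y=\gamma(1-q)(y-Y(q)),\qquad
Y(q)=-\frac{s(q-c)}{\gamma(1-q)}.
\end{align*}
The function $Y$ is strictly decreasing. By \eqref{eq:ref}, $\psi'(q)=B+\theta(q_-)-\theta(q)$, which lies in $[B-s,B]$ on $[q_-,q_+]$. The actor maximizes $J(q)=\psi(q)-Bq+\min\{0,\ell_y(q)\}$. Write $\Phi(y)=(TV)(x_j)-V(x_0)$. There are three cases.

\emph{Case 1: $y\ge Y(q_-)$.} The maximizer is $q_-$, and $\Phi(y)=\psi(q_-)$.

\emph{Case 2: $y=Y(q)$ for some $q\in[q_-,q_+]$.} The line $\ell_y$ vanishes at $q$ and has slope $s(1-c)/(1-q)$. This slope is at least $\theta(q)-\theta(q_-)$. Indeed, it is at least $s$ if $q\ge c$, and it is at least $s/2$ if $q<c\le q_0$. So the left derivative of $J$ at $q$ is nonnegative and the right derivative is nonpositive. The maximizer is $q$, and $\Phi(y)=\psi(q)$.

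\emph{Case 3: $y<Y(q_+)$.} Here $y<0$ and $J'(q_+)=-\gamma y>0$, so the maximizer exceeds $q_+$. Consequently
\[
\Phi(y)\ge J(q_+)+Bq_+\ge\psi(q_+)+y-Y(q_+).
\]

The function $\psi-Y$ is strictly increasing on $[q_-,q_+]$. We claim that it has a zero $\bar q\in(q_-,q_0]$. If $c=q_0$, then $\bar q=q_0$. If $c=0$, it is positive at $q_0$. In that case, convexity of $\sigma$ on $(-\infty,0]$ gives $q_0-q_-\ge sq_-/8$, and concavity of $\psi$ gives $\psi(q_-)<-B(q_0-q_-)$. Hence
\[
\psi(q_-)-Y(q_-)<sq_-\left(\frac2\gamma-\frac B8\right)\le0,
\]
which proves the claim. Put $\bar y=Y(\bar q)$. By Case 2, $\Phi(\bar y)=\bar y$.

Let $A_-=\bar y-\psi(q_-)$ and $A_+=\psi(q_+)-\bar y$. Using convexity of $\sigma$ again,
\[
A_+\ge(B-s)(q_+-q_0)\ge3(B-s)(q_0-q_-)>B(q_0-q_-)\ge A_- .
\]
Set $\phi(\delta)=\Phi(\bar y+\delta)-\bar y$. For $\delta>0$, Cases 1 and 2 give $-A_-\le\phi(\delta)<0$. For $\delta<0$, Cases 2 and 3 give $\phi(\delta)>0$ or $\phi(\delta)\ge A_++\delta$. Thus $\phi(\delta)>\delta$ for all $\delta<0$, and $\phi$ reverses signs on $[-A_-,\infty)$.

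A fixed point of $T$ is a cyclic solution of $\delta_j=\phi(\delta_{j+1})$. If $\delta_j$ is the smallest entry, then $\delta_{j+1}\ge0$, and so $\delta_j\ge-A_-$. The signs therefore alternate around the ring. Since $n$ is odd, all entries are zero.

The expected safety value is negative at every state of $S$, so the multipliers equal $\Lambda$. Finally, the slope of $\ell_{\bar y}$ is $\bar s=s(1-c)/(1-\bar q)\in[s,2s]$. The condition $\partial_qL=0$ gives $\bar m=(\theta(\bar q)-\theta(q_-))/\bar s\in(0,1/4]$.
\end{proof}

Write $\bar p=1-\bar q$. By \eqref{eq:cond} and Case 2,
\begin{equation}\label{eq:gain}
K:=\frac{\gamma B\bar p}{\bar s}\ge12.5,\qquad
\Phi'(\bar y)=\frac{\psi'(\bar q)}{Y'(\bar q)}=-K+\gamma\bar m\bar p<-1 .
\end{equation}
Each ring state thus reverses and amplifies a change in the value of its successor.

\subsection{Instability}

An odd cycle of sign reversals is a classical obstacle to learning in games, used by Jordan \cite{jordan} and by Hart and Mas-Colell \cite{hart}. Here the cycle consists of states, and we must rule out every separation of time scales.

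\begin{proof}[Proof of Theorem~\ref{thm:flow}]
Uniqueness is Proposition~\ref{prop:unique}.

\emph{Linearization.} Let $\tilde q_j,\tilde m_j,v_j,\hat v_j$ be the deviations from equilibrium of $q_{x_j}$, $m_{x_j}$, $Q(x_j,0,1)$ and $\hat Q(x_j,0,1)$, for $j=1,2,3$. These coordinates span an invariant subspace of the Jacobian. Indeed, the multiplier rows vanish at $\lambda=\Lambda$, and no other remaining equation involves them. At equilibrium $\partial_qC_{x_j}=B$ and $\partial_mC_{x_j}=0$. With $k_1=\eta_\pi(\bar p\bar q)^2$ and $k_2=\eta_\mu\bar m^2(1-\bar m)^2$, the restricted system is
\begin{align*}
\dot{\tilde q}_j&=k_1\big(-\tilde q_j/(\bar p\bar q)+\bar s\tilde m_j-\bar mv_j\big),&
\dot{\tilde m}_j&=-k_2(\bar s\tilde q_j+\bar pv_j),\\
\dot v_j&=\eta_Q\big(\gamma B\tilde q_{j+1}+\gamma\bar m\bar p\,\hat v_{j+1}-v_j\big),&
\dot{\hat v}_j&=\tau(v_j-\hat v_j).
\end{align*}
We seek an eigenvalue $z$ with $\operatorname{Re}z>0$ and an eigenvector with $v_j=\omega^j$, where $\omega=\exp(2\pi\mathrm i/3)$. Set
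\[
t_1=\frac1{k_2\bar s^2\bar p\bar q},\qquad t_2=\frac1{k_1k_2\bar s^2},\qquad N(z)=1+t_1z+t_2z^2 .
\]
The equations for $\tilde q_j$, $\tilde m_j$ and $\hat v_j$ have a unique solution, with
\[
\tilde q_j=-\frac{\bar p/\bar s+\bar m\bar p\bar q\,t_1z}{N(z)}\,v_j,\qquad
\hat v_j=\frac{v_j}{1+z/\tau}.
\]
The equation for $v_j$ then becomes
\begin{equation}\label{eq:char}
\frac K{D(z)}+E(z)=\zeta,\qquad \zeta=-1/\omega=\exp(\pi\mathrm i/3),
\end{equation}
where
\[
D(z)=(1+z/\eta_Q)N(z),\qquad
E(z)=\frac{\gamma\bar m\bar p}{1+z/\eta_Q}\left(B\bar q\,\frac{t_1z}{N(z)}-\frac1{1+z/\tau}\right).
\]

\emph{A root in the right half-plane.} For $\operatorname{Re}z\ge0$ and $z\ne0$ we have $\operatorname{Re}(N(z)/z)\ge t_1$. So $E$ is holomorphic on the closed right half-plane, and \eqref{eq:Bq} gives $|E|\le(1+\log2)/4<\rho:=0.425$ there. The map $z\mapsto1/z$ sends the disc with center $\zeta$ and radius $\rho$ to the disc with center $\zeta^{-1}/(1-\rho^2)$ and radius $\rho/(1-\rho^2)$. Hence $R(z)=K/(\zeta-E(z))$ is bounded and holomorphic on this half-plane, and
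\[
\operatorname{Re}R(z)\ge K\,\frac{1/2-\rho}{1-\rho^2}>1 .
\]
On the other hand, for real $\xi$,
\[
\operatorname{Re}D(\mathrm i\xi)=1-(t_2+t_1/\eta_Q)\xi^2\le1 .
\]
The functions $D-2(1-\kappa)-\kappa R$, $\kappa\in[0,1]$, therefore have no zeros on the imaginary axis. They also have none on a sufficiently large right semicircle. By the argument principle, they all have the same number of zeros in the right half-plane. For $\kappa=0$ there is a positive real zero, because $D(0)=1$ and $D(z)\to\infty$ as $z\to+\infty$. Thus $D=R$ has a solution with $\operatorname{Re}z>0$, and it solves \eqref{eq:char}. This proves instability for all learning rates.

\emph{Limits are equilibria.} Suppose that all $q_x$ and $m_x$ converge. The multipliers are nondecreasing, so they converge too. The critics obey an affine system with convergent coefficients. An eigenvalue $z$ of its limiting matrix satisfies $|(1+z/\eta_Q)(1+z/\tau)|\le\gamma$, so $\operatorname{Re}z<0$. The critics therefore converge to the solution of the critic equation for the limiting policies.

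The actor logit $\theta_x=\theta(q_x)$ satisfies $\dot\theta_x=\eta_\pi q_x(1-q_x)(\Delta_x-\theta_x)$ for a function $\Delta_x$ that has a finite limit. So $\theta_x$ is bounded and tends to that limit, which is the optimality condition of the actor. In particular $\lim q_x>0$, which forces $\lambda_x\to\Lambda$. If $\partial_mL_x$ has a positive limit, then $m_x$ eventually decreases and must tend to $0$. If it has a negative limit, $m_x$ tends to $1$. The limit is thus an equilibrium.

\emph{Measure zero.} We use the center-stable manifold theorem \cite[Thm.~III.7]{shub}, as in \cite{lee}. It states that an unstable rest point of a smooth flow has a neighborhood in which all points whose forward orbits stay in the neighborhood lie on a $C^1$ manifold of positive codimension. The equilibria form a compact set, parameterized by $(m_{x_0},m_{\xf})\in[0,1]^2$, and \eqref{eq:flow} is smooth near this set. Cover it by finitely many such neighborhoods. Every convergent trajectory lies on one of the corresponding manifolds at some integer time. The flow maps are local diffeomorphisms, so the initial conditions of these trajectories lie in a countable union of null sets.
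\end{proof}

Longer rings also defeat other update rules, including rules with memory such as momentum or optimism.

\begin{proposition}\label{prop:local}
Assume \eqref{eq:cond}, and let the equilibrium values of $x_0$ and $\xf$ be given. Suppose that every ring state runs the same finite-dimensional $C^1$ system $\dot w_j=F(w_j,\Psi(w_{j+1}))$, where $\Psi$ is $C^1$ and $\Psi(w_j)$ estimates $V(x_j)-V(x_0)$. Suppose that $F(\bar w,\bar y)=0$, that $\partial_wF$ is invertible there, and that the nearby solutions of $F(w,y)=0$ satisfy $\Psi(w)=\Phi(y)$. Then $(\bar w,\dots,\bar w)$ is unstable for all sufficiently large odd $n$.
\end{proposition}

\begin{proof}
Let $G(z)=\nabla\Psi^\top(zI-\partial_wF)^{-1}\partial_yF$, with derivatives taken at $(\bar w,\bar y)$. This rational function vanishes at infinity, and $G(0)=\Phi'(\bar y)<-1$ by \eqref{eq:gain}. So $|G|=1$ somewhere on the positive real axis. By the open mapping theorem, the image of the open right half-plane contains an arc of the unit circle, even after the eigenvalues of $\partial_wF$ are removed. For all large $n$, this arc contains $1/\omega$ for some $\omega$ with $\omega^n=1$. If $G(z)=1/\omega$, then $w_j=\omega^j(zI-\partial_wF)^{-1}\partial_yF$ is an eigenvector of the ring with eigenvalue $z$.
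\end{proof}

\begin{remark}
Theorem~\ref{thm:flow} concerns convergence and does not assert a large loss in return. In case (a), the equilibrium probability of the unsafe control tends to zero as $\Lambda\to\infty$. The next section measures the worst-case size of the obstruction, with no restriction on the form of the algorithm.
\end{remark}

\section{Complexity of Approximate Equilibria}

\begin{theorem}[optimal residual]\label{thm:hard}
Fix rational $\gamma,\gamma_h\in(0,1)$ and $\alpha,\Lambda,B>0$, and put $\varepsilon_*=\alpha\min\{B,\gamma B^2\}$. The input is a game with rational data and safety strength at most $B$.
\begin{enumerate}
\item A vector with residual at most $3\varepsilon_*$ can be computed in polynomial time.
\item Computing a vector with residual at most $10^{-9}\varepsilon_*$ is PPAD-hard. This holds with two controls, three disturbances, one unsafe state and $|r|\le\alpha(1+2B)$.
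\end{enumerate}
\end{theorem}

We have not optimized the constants.

\subsection{Upper Bound}

\begin{proof}[Proof of Theorem~\ref{thm:hard}, part 1]
Both $T$ and $T_0$ can be evaluated to any prescribed accuracy by convex programming, using \eqref{eq:strong} for $T$. If $\gamma\ge1/2$ or $\gamma B\ge1$, iterate the contraction $T_0$ until $\|T_0V-V\|_\infty\le\varepsilon_*$. By Proposition~\ref{prop:basic}, the residual is then at most $2\varepsilon_*$.

Otherwise $\gamma<1/2$ and $\varepsilon_*=\alpha\gamma B^2$. Iterate $T$ from zero. By Proposition~\ref{prop:basic}, successive residuals satisfy
\[
\rho_{k+1}\le\gamma\rho_k+B\sqrt{\alpha\gamma\rho_k/2}\le\tfrac34\rho_k+\tfrac12\varepsilon_* .
\]
Hence $\rho_k\le2\varepsilon_*+(3/4)^k\rho_0$. An evaluation error of $\delta$ per step adds $O(\delta)$ to this bound.
\end{proof}

\subsection{Lower Bound}

We reduce from \textsc{Pure-Circuit}. An instance is a circuit, possibly with cycles, in which each node is the output of exactly one gate. A solution assigns $0$, $1$ or $\bot$ to each node, subject to two rules.
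\begin{itemize}
\item A NAND gate outputs $0$ if both inputs are $1$, and outputs $1$ if some input is $0$.
\item A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.
\end{itemize}
Deligkas et al.\ prove that finding a solution is PPAD-complete \cite[Cor.~2.2]{pure}.

Again take $\alpha=1$. In this subsection set
\[
s=\frac{\gamma B}{200},\qquad \nu=\frac B{48}\tanh\frac s8,\qquad
\varepsilon=\frac\nu{250},\qquad q_*=\sigma(-s/2),
\]
and $r_0=-\log(1+\exp(-s/2))-Bq_*$.

\begin{definition}[gate games]
A gate game has $\mathcal U=\{0,1\}$, $\mathcal A=\{0,1,2\}$, two states $x_0,\xf$, and a set of gate states. All transitions from $x_0$ and $\xf$ lead to $x_0$ with reward $-\log2$. The constraint function is zero except for $h(\xf)=-B/(\gamma_h\Lambda)$.

A gate state $x$ has a threshold $t\in\{2\nu,4\nu\}$ and two input gate states $x^1,x^2$, which may coincide. Control $1$ leads to $\xf$. Control $0$ leads to $x_0$ if $a=0$ and to $x^a$ otherwise. The rewards are
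\begin{align*}
r(x,u,0)&=r_0+(B-s/2)u,\\
r(x,u,a)&=r(x,u,0)+s(u-q_*)-\gamma t(1-u),\qquad a=1,2 .
\end{align*}
\end{definition}

At a gate state $Q_h(x,u,a)=-Bu/\Lambda$, so $P_x(q)=-Bq$. At $x_0$ and $\xf$ the penalty is constant. The safety strength is therefore $B$.

\begin{proposition}\label{prop:gate}
Let $V$ have residual at most $\varepsilon$ in a gate game, with $V(x_0)=0$. For a gate state $x$ with threshold $t$, put $y=\min\{V(x^1),V(x^2)\}$. Then
\[
y\ge t+\nu\ \Longrightarrow\ V(x)\le\nu,\qquad\quad
y\le t-\nu\ \Longrightarrow\ V(x)\ge5\nu .
\]
\end{proposition}

\begin{proof}
Put $\beta=\gamma V(\xf)$ and $\xi=t-y$. Since $(TV)(\xf)=0$, we have $|\beta|\le\gamma\varepsilon\le s/60$. The actor at $x$ maximizes
\[
J(q)=H(q)+(\beta-s/2)q+r_0+\min\{0,\ell(q)\},\qquad
\ell(q)=s(q-q_*)-\gamma(1-q)\xi .
\]
If $q^V$ is the maximizer, then $(TV)(x)=J(q^V)+Bq^V$.

Without the last term of $J$, the maximizer would be $\hat q=\sigma(\beta-s/2)\le\sigma(-s/4)$. The backup would be
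\[
v_0=\log(1+\exp(\beta-s/2))+B\hat q+r_0 .
\]
For $z>0$ we have $\sigma'(z)=1/(4\cosh^2(z/2))\le1/(4z)$. Hence $|\hat q-q_*|\le\gamma\varepsilon\sigma'(s/4)\le\gamma\varepsilon/s$. With $\chi=-\ell(\hat q)/\gamma$, this gives
\begin{equation}\label{eq:chi}
|v_0|\le201\varepsilon,\qquad |\chi-(1-\hat q)\xi|\le\varepsilon .
\end{equation}
If $\chi\le0$, then $q^V=\hat q$ and $|V(x)|\le202\varepsilon\le\nu$. This proves the first implication, because $\xi\le-\nu$ gives $\chi\le-\nu/2+\varepsilon<0$.

Suppose that $\chi>0$, so that $\xi>-2\varepsilon$. Since $0<\ell(1)\le s$, the line $\ell$ has a root $q_1\in(\hat q,1)$, and
\[
q_1-\hat q=\frac{(1-\hat q)\gamma\chi}{\gamma\chi+\ell(1)}
\ge\min\left\{\frac{\gamma\chi}{4s},\frac14\right\}.
\]
On $(0,q_1)$ we have $J'(q)=-\theta(q)+\beta+s/2+\gamma\xi\ge-\theta(q)+s/4$. Thus $q^V\ge\min\{q_1,\sigma(s/4)\}$. Since $\sigma(s/4)-\hat q\ge\tanh(s/8)$, we obtain $B(q^V-\hat q)\ge\min\{50\chi,12\nu\}$. Also $J(q^V)\ge J(\hat q)=v_0-B\hat q-\gamma\chi$. Therefore
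\begin{equation}\label{eq:amp}
V(x)\ge\min\{50\chi,12\nu\}-\chi-202\varepsilon .
\end{equation}

We claim that every gate state has value at least $-\nu$. Apply the above to a gate state $x$ of least value. If $\chi\le12\nu$, the bounds already obtained give $V(x)\ge-\nu$. If $\chi>12\nu$, then $\xi>0$ and $\chi\le\xi+\varepsilon\le t-V(x)+\varepsilon$. Substituting in \eqref{eq:amp} gives $t\ge12\nu-203\varepsilon$, which contradicts $t\le4\nu$.

Finally, let $y\le t-\nu$. By the claim, $\nu\le\xi\le5\nu$. By \eqref{eq:chi}, $\nu/4\le\chi\le5\nu+\varepsilon$. Then \eqref{eq:amp} gives $V(x)\ge7\nu-203\varepsilon\ge5\nu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}, part 2]
Create one gate state for each node of the circuit. Read its value as $0$ if $V\le\nu$, as $1$ if $V\ge5\nu$, and as $\bot$ otherwise. Suppose first that $V$ satisfies the hypotheses of Proposition~\ref{prop:gate}.

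The output state of a NAND gate receives the two input states and the threshold $2\nu$. Proposition~\ref{prop:gate} gives the NAND rule. A gate state with equal inputs negates $0$ and $1$ for either threshold, and we call it an inverter. For a PURIFY gate with input $x$, add two inverters of $x$, with thresholds $2\nu$ and $4\nu$. Let the two output states be inverters of these. Inputs $0$ and $1$ are then copied. If $V(x)\ge3\nu$, the first auxiliary inverter has value $0$. If $V(x)\le3\nu$, the second has value $1$. In both cases one output lies in $\{0,1\}$. So $V$ yields a solution, and the game has size linear in that of the circuit.

Next let $V$ be any vector with residual at most $\varepsilon/2$. Then $(1-\gamma)|V(x_0)|\le\varepsilon/2$. Since $T(V-k)=TV-\gamma k$ for constants $k$, the vector $V-V(x_0)$ satisfies the hypotheses of Proposition~\ref{prop:gate}.

It remains to make the data rational. The rewards take a bounded number of values, all determined by the fixed parameters. By Proposition~\ref{prop:basic}, we can replace them by fixed rationals while changing $T$ by at most $\varepsilon/4$ and keeping $|r|\le1+2B$. The decoding thresholds $\nu$ and $5\nu$ are fixed reals whose comparison with a rational number we can also avoid. The proof of Proposition~\ref{prop:gate} gives outputs at most $202\varepsilon<\nu$ or at least $6\nu$, so we may decode with fixed rational thresholds in $(202\varepsilon,\nu)$ and $(5\nu,6\nu)$. A residual of $\varepsilon/4$ in the rational game thus yields a solution in polynomial time. Since $\tanh z\ge\frac12\min\{z,1\}$,
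\[
\frac\varepsilon4=\frac{\nu}{1000}\ge\frac{B}{96000}\min\left\{\frac{\gamma B}{1600},1\right\}
\ge10^{-9}\min\{B,\gamma B^2\}. \qedhere
\]
\end{proof}

\begin{remark}
The lower bound also applies to approximate training. Suppose that the critic equation and the three best-response conditions in Definition~\ref{def:eq} each hold within $\delta$ at every state. Then $\max J_x-J_x(\pi_x)\le3\delta$ and $|V(x)-W_x(\pi_x)|\le2\delta$. By \eqref{eq:strong}, the residual is at most $5\delta+B\sqrt{3\alpha\delta/2}$. Finding such a tuple is therefore PPAD-hard for a constant $\delta>0$ that depends only on the fixed parameters.
\end{remark}

\begin{remark}
Raising the cap does not reduce the worst-case residual. For $\alpha\le\gamma/4$, take $B=1/(4\alpha)$. The hard games then have $|r|\le1$ and $\varepsilon_*=1/4$, whatever the cap. The cap only sets the depth $1/(4\gamma_h\Lambda)$ of the violation at the unsafe state.
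\end{remark}

\section{Restoring Contraction}

In offline RL, Wu et al.\ distinguish a penalty applied only to the actor from one that also enters the value target \cite{brac}. Applying the second option to DRAC removes both obstructions.

\begin{proposition}\label{prop:repair}
Replace $C_x$ by $L_x$ in the critic equation and the critic target. For every cap, the equilibrium value is then the unique fixed point of a $\gamma$-contraction. With two controls and two disturbances, no equilibrium of the modified flow \eqref{eq:flow} has an eigenvalue with positive real part, for any learning rates.
\end{proposition}

\begin{proof}
The backup becomes $\max_\pi J_x(\pi)$. Since $P_x$ does not depend on $V$, this is a $\gamma$-contraction.

In the Jacobian, the rows of variables $m_x\in\{0,1\}$ and $\lambda_x\in\{0,\Lambda\}$ vanish. Deleting these rows and the corresponding columns removes only zero eigenvalues. At a saddle point, the derivatives of $L_x$ in the remaining policy and multiplier variables are zero. The linearized critic equations therefore involve only the critics, and the Jacobian is block triangular. The critic block has eigenvalues with negative real part, as in the proof of Theorem~\ref{thm:flow}. The block of each state is a positive diagonal matrix times a matrix with negative semidefinite symmetric part, so its eigenvalues have nonpositive real part.
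\end{proof}

The modified algorithm solves a penalized game. Like DRAC, it uses a soft constraint, and the proposition makes no claim of persistent safety.

\section{Conclusion}

We have shown that the convergence of dual policy iteration does not extend to tabular DRAC with a finite cap and a fixed temperature. Under uniform sampling, one five-state game defeats the gradient flow for every sufficiently large cap and all constant learning rates shared across states. Over general games, the best residual attainable in polynomial time has order $\alpha\min\{B,\gamma B^2\}$, unless PPAD is tractable. The cause is the interaction of a simultaneous adversary with a safety term that only the actor sees. Automatic temperature tuning and function approximation are not covered by our analysis.

\end{document}
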